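# Sharp Order and Convergence Results for Conjugate Gradients with an Inexactly Inverted Regularizing Operator

Claude

*Autonomous unpublished manuscript*

**Abstract**

The fully orthogonalized conjugate gradient method is considered for an equation $Tx=y$ in real Hilbert spaces. It is preconditioned by $L^*L$, where $L$ is closed and bounded below. The $j$-th equation with $L^*L$ is solved only up to a relative error $\sin\theta_j$, where $0<\theta_j\le\theta<\pi/2$, and all results concern the worst case over such errors. With the discrepancy principle, the method is shown to yield the optimal order on $\{x:\|Lx\|\le\rho\}$ if $\sum\theta_j^2<\infty$. No condition linking $T$ and $L$ is needed. Square summability is also necessary for every injective compact problem that fails to be Hölder stable with some exponent below one. In a Hilbert scale with two-sided bounds, in which the ratios of consecutive singular values tend to one, every constant tolerance permits errors larger than any power of the inverse noise level. For positive definite problems with condition number at most $\kappa$, the exact worst-case convergence factor $q$ under a constant tolerance is determined. It satisfies $(1-q)^{-1}\asymp\sqrt\kappa+\kappa\tan^2\theta$. The classical conjugate gradient factor and the factor of Knyazev and Lashuk (2007) are its two limiting cases.

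## 1 Introduction and Preliminaries

Let $X$, $Y$ and $Z$ be real Hilbert spaces and let $T:X\to Y$ be a bounded linear operator. We wish to recover a solution $\hat x$ of

$$Tx=y \tag{1.1}$$

from data $\tilde y$ with $\|y-\tilde y\|\le\delta$. When $R(T)$ is not closed, this requires prior information. We express it through a densely defined closed operator $L:D\subseteq X\to Z$, typically a differential operator. Throughout we assume that

$$\|x\|\le c_L\|Lx\|,\qquad x\in D.$$

Put

$$M_\rho=\{x\in D:\|Lx\|\le\rho\},\qquad e(M_\rho,\delta)=\sup\{\|x\|:x\in M_\rho,\ \|Tx\|\le\delta\}.$$

The least worst-case error of any algorithm on $M_\rho$ lies between $e(M_\rho,\delta)$ and $2e(M_\rho,\delta)$ (cf. [11]). A method is therefore said to yield the *optimal order* if its error is $O(e(M_\rho,\delta))$. We note that

$$e(M_{k\rho},k\delta)=k\,e(M_\rho,\delta),\qquad k>0. \tag{1.2}$$

Let $V$ be the Hilbert space $D$ with

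$$(u,v)=\langle Lu,Lv\rangle,\qquad |u|=\|Lu\|,$$

and let $A:V\to Y$ be the restriction of $T$. Angles and orthogonality in $D$ always refer to $V$.

Nair [12] proved that a large class of spectral methods built on $A$ yields the optimal order, with no condition linking $T$ and $L$. He names the preconditioned conjugate gradient method of Hanke [8] among the applications. Every step of such an iteration needs a vector $g=A^*r$, that is, the solution of

$$L^*Lg=T^*r. \tag{1.3}$$

This theory assumes that (1.3) is solved exactly. But (1.3) is usually a boundary value problem, and an inner solver returns only some $d$ with

$$|d-g|\le\sin\theta\,|g|,\qquad 0<\theta<\pi/2. \tag{1.4}$$

Up to a positive scaling of $d$, this says that $\angle(d,g)\le\theta$. Preconditioners which vary from step to step lead to the same condition ([9], Theorem 2.1).

Two questions arise. How accurately must (1.3) be solved if the optimal order is to be retained? And how much of the speed of conjugate gradients survives a given tolerance? The second question has been studied for well-posed systems in [1], [5], [14] and [9]. To our knowledge, its sharp answer was known only for exact solves, and for a preconditioner that approximates the system operator itself.

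We answer both questions for the fully orthogonalized method, in the worst case over the inner errors. The method is described in Section 2. In Section 3 we show that inner errors with angles $\theta_j$ enlarge the effective radius $\rho$ by at most the factor $\prod\sec\theta_j$. This is essentially attained for every injective compact ill-posed problem. Section 4 gives the exact convergence factor for positive definite problems, in terms of an extremal problem on the unit circle, and an application to Tikhonov regularization. Hilbert scales are considered in Section 5.

## 2 The Regularization

Fix tolerances

$$0<\theta_j\le\theta<\pi/2,\qquad j=0,1,\dots,$$

and let

$$\Lambda_n=\prod_{j<n}\sec\theta_j,\qquad \Lambda=\lim_{n\to\infty}\Lambda_n .$$

Thus $\Lambda<\infty$ if and only if $\sum\theta_j^2<\infty$.

Start from $x_0=0$ and $V_0=\{0\}$. Given $x_j$, put

$$r_j=\tilde y-Ax_j,\qquad g_j=A^*r_j .$$

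If $g_j\ne0$, take any nonzero $d_j\in V$ with

$$\angle(d_j,g_j)\le\theta_j, \tag{2.1}$$

and let $x_{j+1}$ minimize $\|\tilde y-Ax\|$ over $V_{j+1}=\operatorname{span}\{d_0,\dots,d_j\}$. We call any such sequence an *admissible run*.

This is the untruncated flexible conjugate gradient method (cf. [1], [14]) for the normal equation. It is carried out by orthogonalizing $Td_j$ in $Y$ against its predecessors. For $d_j=g_j$ it is the usual preconditioned method.

The residual $r_j$ is the orthogonal projection of $\tilde y=r_0$ onto $(AV_j)^\perp$. Hence

$$g_j\perp V_j,\qquad \langle r_i,r_j\rangle=\|r_j\|^2\quad(i\le j). \tag{2.2}$$

Since $\langle r_j,Ad_j\rangle>0$, we have $Ad_j\notin AV_j$. So $\dim AV_j=\dim V_j=j$, and the iterates are uniquely determined by the directions.

Let $u_0,u_1,\dots$ be obtained from $d_0,d_1,\dots$ by Gram–Schmidt orthonormalization in $V$. Removing from $d_j$ its component in $V_j$ preserves $(g_j,d_j)$ and does not increase its norm. Therefore

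$$(g_j,u_j)\ge\cos\theta_j\,|g_j|,\qquad (g_i,u_j)=0\quad(i>j). \tag{2.3}$$

The gradients $g_j$ need not be mutually orthogonal, and the iterates need not lie in Krylov spaces. The following lemma takes the place of these properties.

**Lemma 2.1** *Suppose an admissible run has made $n\ge1$ steps, and let $G:\mathbf R^n\to V$ have the columns $g_j/|g_j|$, $j<n$. Then*

(i) $\|G\|^2\le2+2\sum_{j<n}\tan^2\theta_j$,

(ii) $\|G\|\,|x|\le2\Lambda_n\|G^*x\|$ *for every* $x\in V_n$.

*Proof.*
Let $U:\mathbf R^n\to V$ have the columns $u_j$, and put $\Gamma=G^*G$. By (2.3), the matrix $G^*U$ is triangular with determinant at least $1/\Lambda_n$. In particular $G$ is injective, so $G=Q\Gamma^{1/2}$ with an isometry $Q$. Since $Q^*U$ is a contraction, its least singular value $s$ satisfies

$$1\ge s\ge\det(Q^*U)\ge\frac1{\Lambda_n\sqrt{\det\Gamma}}. \tag{2.4}$$

Let $\lambda_1\ge\dots\ge\lambda_n>0$ be the eigenvalues of $\Gamma$. Their sum is $n$. Using $0\le\lambda-1-\log\lambda$ and $\log\lambda\le\lambda/2$, we get

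$$\frac{\lambda_1}2-1\le\sum_i(\lambda_i-1-\log\lambda_i)=-\log\det\Gamma\le2\log\Lambda_n\le\sum_{j<n}\tan^2\theta_j .$$

This is (i).

For $n\ge2$, replace both $\lambda_1$ and $\lambda_n$ by their mean and apply the arithmetic–geometric mean inequality to the resulting $n$ numbers. This gives

$$\det\Gamma\le\frac{4\lambda_1\lambda_n}{(\lambda_1+\lambda_n)^2}\le\frac{4\lambda_n}{\lambda_1},$$

which also holds for $n=1$. Together with (2.4), it shows that for $x\in V_n$,

$$\|G^*x\|\ge\sqrt{\lambda_n}\,s\,|x|\ge\frac{\sqrt{\lambda_1}}{2\Lambda_n}|x| .$$

□

Fix $\tau>1$ and put $\tau'=\tau/(\tau-1)$. The iteration is stopped by the *discrepancy principle*, at

$$n_\delta=\min\{n:\|r_n\|\le\tau\delta\}. \tag{2.5}$$

As long as $\|r_j\|>\tau\delta$, relation (2.2) gives

$$(g_j,\hat x)=\langle r_j,y\rangle\ge\|r_j\|^2-\delta\|r_j\|\ge\|r_j\|^2/\tau' . \tag{2.6}$$

Thus $g_j\neq0$, and the iteration cannot break down before it is stopped.

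Let $\sigma_1\ge\sigma_2\ge\cdots$ be the approximation numbers of $A$. Then $\sigma_1=\|A\|$, and for compact $A$ these are the singular values.

**PROPOSITION 2.2** *Let $\hat x\in M_\rho$ and $n\ge1$, and suppose that $\|r_j\|>\tau\delta$ for $j<n$. Then*

$$\|r_n\|\le\frac{\tau'\rho}{\cos\theta}\;\frac{(\sigma_1\cdots\sigma_n)^{1/n}}{n}\Big(2+2\sum_{j<n}\tan^2\theta_j\Big)^{1/2}. \tag{2.7}$$

*In particular, every admissible run stops, and*

$$n_\delta\le1+\sqrt2\,B+2B^2\tan^2\theta,\qquad B=\frac{\rho\|A\|}{(\tau-1)\,\delta\cos\theta}. \tag{2.8}$$

*Proof.*
We may assume that $r_n\ne0$. For $j<n$ put

$$\gamma_j=\|r_j-r_{j+1}\|,\qquad w_j=\frac{r_j-r_{j+1}}{\gamma_j},\qquad \xi_j=\frac{(g_j,\hat x)}{|g_j|}.$$

Here $\gamma_j>0$, because $\langle Au_j,r_j-r_{j+1}\rangle=(u_j,g_j)>0$. The vector $w_j$ lies in $AV_{j+1}$ and is orthogonal to $AV_j$. So the $w_j$ are orthonormal, and the matrix $(\langle Au_j,w_i\rangle)$ is triangular. Its determinant is at most $\sigma_1\cdots\sigma_n$. By (2.3) and (2.6), its diagonal entries satisfy

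$$\langle Au_j,w_j\rangle\ge\frac{\cos\theta\,|g_j|}{\gamma_j}\ge\frac{\cos\theta}{\tau'}\,\frac{\|r_j\|^2}{\xi_j\gamma_j}.$$

Hence

$$\frac{\cos\theta}{\tau'}\le(\sigma_1\cdots\sigma_n)^{1/n}\Big(\prod_{j<n}\xi_j\Big)^{1/n}\Big(\prod_{j<n}\frac{\gamma_j}{\|r_j\|^2}\Big)^{1/n}.$$

Now $\sum\xi_j^2\le\|G\|^2\rho^2$. Since $\gamma_j^2=\|r_j\|^2-\|r_{j+1}\|^2$, we also have

$$\sum_{j<n}\frac{\gamma_j^2}{\|r_j\|^4}\le\sum_{j<n}\Big(\frac1{\|r_{j+1}\|^2}-\frac1{\|r_j\|^2}\Big)\le\frac1{\|r_n\|^2}.$$

The arithmetic–geometric mean inequality and Lemma 2.1 (i) give (2.7).

If $\|r_n\|>\tau\delta$ as well, then (2.7) implies $n^2<B^2(2+2n\tan^2\theta)$. Thus $n<\sqrt2B+2B^2\tan^2\theta$, and (2.8) follows.

□

**Remarks.**
For a constant tolerance $\theta\le\pi/4$, (2.7) bounds the residual by a multiple of $\rho\|A\|(n^{-1}+\theta n^{-1/2})$. The first term is the classical one (cf. [4], Chapter 7). The following example shows that the second cannot be improved.

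Let $v_*,v_0,v_1,\dots$ and $f_0,f_1,\dots$ be orthonormal bases of $V$ and $Y$, and put

$$Av_*=\tfrac12\tan\theta\,f_0,\qquad Av_j=\tfrac12(f_j-f_{j+1}).$$

Take $\hat x=v_*$, $\tilde y=y$ and $d_j=v_j$. Then $r_j=\frac{\tan\theta}{2(j+1)}(f_0+\dots+f_j)$, and $g_j$ is a positive multiple of $v_j+\tan\theta\,v_*$. So the run is admissible, $\|A\|\le\sec\theta$, and $\|r_n\|=\tan\theta/(2\sqrt{n+1})$.

The estimate of a condition number by a determinant, used in Lemma 2.1, is that of [6]. Triangular determinants are used for weak greedy algorithms, in a way similar to Proposition 2.2, in [3].

## 3 Order Optimality

Let $\mathcal E(\rho,\delta)$ be the supremum of $\|\hat x-x_{n_\delta}\|$ over all $\hat x\in M_\rho$, all $\tilde y$ with $\|T\hat x-\tilde y\|\le\delta$, and all admissible runs. We compare this quantity with $e(M_\rho,\delta)$.

### 3.1 The upper estimate

**THEOREM 3.1** *Let $\hat x\in M_\rho$ and $n=n_\delta$. Then every admissible run satisfies*

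$$\|Lx_n\|\le2\tau'\Lambda_n\rho\quad\text{and}\quad\|\hat x-x_n\|\le K\,e(M_{\Lambda_n\rho},\delta),$$

*where $K=\max\{1+\tau,\,1+2\tau'\}$. In particular, if $\sum\theta_j^2<\infty$, then*

$$\mathcal E(\rho,\delta)\le K\,e(M_{\Lambda\rho},\delta)\le K\Lambda\,e(M_\rho,\delta).$$

*Proof.*
The first inequality is trivial for $n=0$. Let $n\geq 1$. For $j<n$, relations (2.2) and (2.6) give

$$0\le(g_j,x_n)=\langle r_j,r_0-r_n\rangle=\|r_j\|^2-\|r_n\|^2\le\tau'(g_j,\hat x).$$

Hence $\|G^*x_n\|\le\tau'\|G^*\hat x\|\le\tau'\|G\|\rho$. By Lemma 2.1 (ii), $|x_n|\le2\tau'\Lambda_n\rho$.

Consequently

$$|\hat x-x_n|\le(1+2\tau')\Lambda_n\rho,\qquad\|T(\hat x-x_n)\|\le(1+\tau)\delta .$$

The remaining assertions follow from (1.2).

□

### 3.2 The lower estimate

In this subsection we assume that

- $T$ is injective, $R(T)$ is not closed, and $A$ is compact.

The idea is to tilt the search spaces towards a vector $z$ which $A$ nearly annihilates. The residuals hardly change, while the tilts accumulate multiplicatively.

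Let $E\subset V$ be spanned by $n$ singular vectors of $A$, and let $\sigma$ be the least of their singular values. Let $v_0,\dots,v_{n-1}$ be any orthonormal basis of $E$, and put $E_j=\operatorname{span}\{v_i:i<j\}$. Take $\hat x\in E$ and $\tilde y=y=A\hat x$. Denote by $x_j^0$ the minimizer of $\|y-Ax\|$ over $E_j$, and by $r_j^0$ its residual.

Given angles $\psi_j\in(0,\pi/2)$, define numbers $\ell_j>0$ and a vector $\ell\in E$ by

$$1+\sum_{i\le j}\ell_i^2=\prod_{i\le j}\sec^2\psi_i,\qquad \ell=\sum_{j<n}\ell_jv_j. \tag{3.1}$$

For $z\perp E$ with $|z|\le1$, put

$$V_j=\{v+(\ell,v)z:v\in E_j\},\qquad \eta=\frac{|\ell|\,\|Az\|\,\|y\|}{\sigma}.$$

Let $d_j$ be the component of $v_j+\ell_jz$ orthogonal to $V_j$, so that $V_{j+1}=\operatorname{span}\{d_0,\dots,d_j\}$. Let $x_j$ and $r_j$ be the minimizers and residuals for these spaces.

**Lemma 3.2** *With this notation,*

(i) $\angle(d_j,v_j)\le\psi_j$ *for* $j<n$,

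(ii) $\|r_j\|\ge\|r_j^0\|$ *and* $\|r_j-r_j^0\|\le\eta$ *for* $j\le n$,

(iii) $\|x_n-\hat x\|\ge\big((\ell,\hat x)-|\ell|\eta/\sigma\big)\|z\|-c_L\eta/\sigma$.

*Proof.*
The Gram determinant of the vectors $v_i+\ell_iz$, $i\le j$, is $1+|z|^2\sum_{i\le j}\ell_i^2$. Therefore

$$|d_j|^2=\frac{1+|z|^2\sum_{i\le j}\ell_i^2}{1+|z|^2\sum_{i<j}\ell_i^2}\le\sec^2\psi_j ,$$

since the quotient increases with $|z|$. Also $(d_j,v_j)=1$, because $v_j\perp V_j$. This proves (i).

Since $E$ is invariant under $A^*A$, we have $Az\perp AE$. For $v\in E_j$, the residual of $v+(\ell,v)z$ is thus the orthogonal sum

$$r_j^0+A(x_j^0-v)-(\ell,v)Az .$$

Hence $\|r_j\|\ge\|r_j^0\|$. Comparing the minimizing $v$ with $x_j^0$, and using $|x_j^0|\le\|y\|/\sigma$, we obtain

$$\|r_j-r_j^0\|^2=\|A(x_j^0-v)\|^2+(\ell,v)^2\|Az\|^2\le(\ell,x_j^0)^2\|Az\|^2\le\eta^2 .$$

This proves (ii).

For $j=n$ we have $x_n^0=\hat x$. So $x_n=v+(\ell,v)z$ with $|v-\hat x|\le\eta/\sigma$, which gives (iii).

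□

**THEOREM 3.3** *Suppose $T$ is injective with nonclosed range and $A$ is compact. Then, for every $R$ with $0<R<\rho\sqrt{\Lambda^2-1}$,*

$$\liminf_{\delta\to0}\frac{\mathcal E(\rho,\delta)}{e(M_R,\delta)}\ge1 .$$

*If $\Lambda=\infty$, this holds for every $R>0$.*

*Proof.*
Choose $n$ and $\psi_j\in(0,\theta_j)$ such that the numbers in (3.1) satisfy $\rho^2\sum_{j<n}\ell_j^2=R^2$. Next choose singular vectors $v_0,\dots,v_{n-1}$ whose singular values $s_0>\dots>s_{n-1}$ decrease so rapidly that

$$\angle\Big(\sum_{i\ge j}s_i^2\ell_iv_i,\ v_j\Big)<\theta_j-\psi_j,\qquad j<n. \tag{3.2}$$

Put $\hat x=\rho\ell/|\ell|$. Then $(\ell,\hat x)=R$, and $A^*r_j^0$ is a positive multiple of the sum in (3.2). None of these choices depends on $\delta$.

Given $\delta$, take $w\in M_R$ with $\|Tw\|\le\delta$ and $\|w\|\ge e(M_R,\delta)-\delta$. Write $w=w_E+Rz$ with $w_E\in E$ and $z\perp E$. Since $Aw_E\perp Az$,

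$$|z|\le1,\qquad \|Az\|\le\delta/R,\qquad |w_E|\le\delta/\sigma .$$

Thus $\eta=O(\delta)$ and $R\|z\|\ge e(M_R,\delta)-O(\delta)$.

For small $\delta$, Lemma 3.2 (ii) and (3.2) give

$$\angle(g_j,v_j)\le\theta_j-\psi_j,\qquad \|r_j\|>\tau\delta\qquad(j<n).$$

By Lemma 3.2 (i), the run is admissible. Since $\hat x+Rz\in V_n$, we have $\|r_n\|\le\delta$, so $n_\delta=n$. Lemma 3.2 (iii) now yields

$$\mathcal E(\rho,\delta)\ge e(M_R,\delta)-O(\delta).$$

Finally, $T$ is not bounded below and $D$ is dense. So there are $x\in D$ with $\|x\|/\|Tx\|$ arbitrarily large. For each of them, $\delta x/\|Tx\|\in M_R$ when $\delta$ is small. Hence $e(M_R,\delta)/\delta\to\infty$, and the result follows.

□

**THEOREM 3.4** *Suppose $T$ is injective, $A$ is compact, and there is $t\in(0,1)$ for which $e(M_1,\delta)$ is not $O(\delta^t)$ as $\delta\to0$. Then, for every $\rho>0$,*

$$\mathcal E(\rho,\delta)=O\big(e(M_\rho,\delta)\big)\quad(\delta\to0)\qquad\Longleftrightarrow\qquad\sum_{j}\theta_j^2<\infty .$$

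*Proof.*
Sufficiency is contained in Theorem 3.1.

For necessity, note that the hypothesis excludes a closed range. Suppose that $\Lambda=\infty$ and $\mathcal E(\rho,\delta)\le Ce(M_\rho,\delta)$ for small $\delta$. Choose $k>1$ with $2C\le k^{1-t}$. By Theorem 3.3 with $R=k\rho$, and by (1.2),

$$e(M_\rho,\delta/k)=k^{-1}e(M_{k\rho},\delta)\le k^{-t}e(M_\rho,\delta)$$

for all small $\delta$. Iterating and using monotonicity in $\delta$, we get $e(M_\rho,\delta)=O(\delta^t)$. By (1.2) this contradicts the hypothesis.

□

**Remarks.**
For exact solves, the regularizing property of conjugate gradients under the discrepancy principle is due to Nemirovskii [13]; see [8] for the setting with $L$. Theorem 3.1 gives an estimate of the type of [12], Theorem 3.4, for inexact solves. The tolerances may be independent of $\delta$, $T$ and $L$, and their squares need not have a small sum.

The element $\hat x$ in the proof of Theorem 3.3 belongs to $R((A^*A)^\nu)$ for every $\nu>0$. So the additional smoothness assumed in [12], Section 4, does not remove the lower bound.

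Square summable relative errors occur as a sufficient condition for the proximal point method in [7]. Flexible Golub–Kahan methods for inverse problems are developed in [2] and [16]. We make no claim about those methods, or about truncated orthogonalization.

## 4 The Convergence Factor Under an Additional Assumption

We now take $\theta_j=\theta$ for all $j$, and consider operators for which

$$\mu|v|^2\le\|Av\|^2\le\kappa\mu|v|^2,\qquad v\in V, \tag{4.1}$$

with some $\mu>0$ and $\kappa\ge1$. Let $x^*$ minimize $\|\tilde y-Ax\|$ over $V$.

Every symmetric positive definite system with a symmetric positive definite preconditioner has this form. One gives $V$ the inner product of the preconditioner and $Y$ that of the system, and takes for $A$ the identity map. Then $\kappa$ bounds the preconditioned condition number, and $\|A(x^*-x_n)\|$ is the energy norm of the error.

### 4.1 The exact factor

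Integrals in this subsection are taken over the circle $|\zeta|=1$, with normalized arc length. For $0\le q<1$ put $W_q(\zeta)=|1-q\zeta|^{-2}$, so that

$$\int\log W_q=0,\qquad\int W_q=\frac1{1-q^2}.$$

Define

$$F_\kappa(q)=\sup\left\{\frac{\exp\int\log h}{\int hW_q}\ :\ h\text{ measurable},\ 1\le h\le\kappa\right\}. \tag{4.2}$$

This function is continuous, since $W_{q'}/W_q\to1$ uniformly as $q'\to q$. Also $F_\kappa(0)=1$ and $F_\kappa(q)\le\kappa(1-q^2)$. We may therefore define $q(\kappa,\theta)$ as the largest root in $(0,1)$ of

$$F_\kappa(q)=\cos^2\theta. \tag{4.3}$$

The next lemma reduces (4.2) to a maximization over one real parameter.

**Lemma 4.1** *The supremum in (4.2) is attained by a function of the form*

$$h_s(\zeta)=\min\big\{\kappa,\ \max\{1,\ s|1-q\zeta|^2\}\big\},\qquad s>0.$$

*If $h$ is a maximizer, then every measurable $\tilde h$ with $1\le\tilde h\le\kappa$ satisfies*

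$$\int\frac{\tilde h}{h}\le\frac{\int\tilde hW_q}{\int hW_q}. \tag{4.4}$$

*Proof.*
Let $J(h)=\log\int hW_q-\int\log h$. We have to minimize $J$. For $s>0$,

$$J(h)\le\int\Big(\frac{hW_q}s-\log h\Big)+\log s-1,$$

with equality at $s=\int hW_q$. For fixed $s$, the integrand is minimized pointwise over $[1,\kappa]$ by $h_s$. Hence $J(h_s)\le J(h)$ for $s=\int hW_q$. These values of $s$ lie in a compact subinterval of $(0,\infty)$, on which $J(h_s)$ is continuous. This proves the first assertion.

Inequality (4.4) says that the right derivative of $\varepsilon\mapsto J(h+\varepsilon(\tilde h-h))$ at zero is nonnegative.

□

**THEOREM 4.2** *Let $\kappa\ge1$, $0<\theta<\pi/2$ and $q=q(\kappa,\theta)$.*

(i) *If (4.1) holds, then every admissible run satisfies*

$$\|A(x^*-x_n)\|\le C\,q^n\|Ax^*\|,\qquad C=\frac{\sqrt\kappa\;q\cot\theta}{\sqrt{1-q^2}} .$$

(ii) *There are an operator satisfying (4.1), data with $x^*\ne0$, and an admissible run such that*

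$$\|A(x^*-x_n)\|=q^n\|Ax^*\|\quad\text{for all }n .$$

(iii) *We have*

$$\tfrac14\max\{\sqrt\kappa,\ \kappa\tan^2\theta\}\le\frac1{1-q}\le4\pi\max\{\sqrt\kappa,\ \kappa\tan^2\theta\}.$$

*Proof.*
Let $h=h_s$ be a maximizer from Lemma 4.1, and write $W=W_q$. Let $\phi$ be the outer function with $|\phi|^2=h$ on the circle and $\phi(0)>0$ (cf. [15], Chapter 17). Both $\phi$ and $1/\phi$ are bounded and analytic in the disc, and $\phi(0)^2=\exp\int\log h$. Their Taylor coefficients are real, since $h(\bar\zeta)=h(\zeta)$. By (4.3),

$$\phi(0)^2=\cos^2\theta\int hW. \tag{4.5}$$

(i) Put

$$p(\zeta)=\frac{\phi(0)(1-q\zeta)}{\phi(\zeta)}=1+\sum_{k\ge1}p_k\zeta^k .$$

Then $|p|^2W=\phi(0)^2/h$. From (4.4) and (4.5) we get

$$\int|p|^2\,\tilde hW\le\cos^2\theta\int\tilde hW\qquad\text{whenever }1\le\tilde h\le\kappa. \tag{4.6}$$

By scaling we may assume that $\mu=1$. We may also replace $\tilde y$ by $Ax^*$, since this changes neither the $x_j$ nor the $g_j$. Then $r_j=A(x^*-x_j)$, and

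$$\|r\|^2\le|A^*r|^2\le\kappa\|r\|^2,\qquad r\in R(A). \tag{4.7}$$

Fix $n$. Define $\bar r_j=r_0$ for $j<0$, $\bar r_j=r_j$ for $0\le j\le n$, and $\bar r_j=0$ for $j>n$. In the complexified spaces consider

$$\mathbf r(\zeta)=\sum_{j\in\mathbf Z}q^{-j}\bar r_j\,\zeta^{-j},\qquad\mathbf g(\zeta)=A^*\mathbf r(\zeta).$$

The series converges absolutely on the circle, and

$$(1-q\zeta)\,\mathbf r(\zeta)=\sum_{j=0}^nq^{-j}(\bar r_j-\bar r_{j+1})\,\zeta^{-j}.$$

By (2.2), the vectors $r_0-r_1,\dots,r_{n-1}-r_n,r_n$ are mutually orthogonal. So the norm of the right-hand side does not depend on $\zeta$, and $\|\mathbf r(\zeta)\|^2=cW(\zeta)$ with a constant $c\ge0$. By (4.7), $|\mathbf g|^2=c\tilde hW$ for some $\tilde h$ with $1\le\tilde h\le\kappa$. Thus (4.6) gives

$$\int|p\,\mathbf g|^2\le\cos^2\theta\int|\mathbf g|^2. \tag{4.8}$$

For $0\le j\le n$, the coefficient of $\zeta^{-j}$ in $p\,\mathbf g$ is

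$$q^{-j}\Big(g_j+\sum_{k=1}^{n-j}p_kq^{-k}g_{j+k}\Big).$$

For $j=n$ it equals $q^{-n}g_n$. For $j<n$, taking the inner product with $u_j$ and using (2.3), we see that its norm is at least $q^{-j}\cos\theta\,|g_j|$. Parseval's identity and (4.8) now yield

$$\cos^2\theta\sum_{j=0}^{n-1}q^{-2j}|g_j|^2+q^{-2n}|g_n|^2\le\cos^2\theta\Big(\frac{q^2}{1-q^2}|g_0|^2+\sum_{j=0}^nq^{-2j}|g_j|^2\Big).$$

After cancellation,

$$\sin^2\theta\;q^{-2n}|g_n|^2\le\cos^2\theta\,\frac{q^2}{1-q^2}\,|g_0|^2 .$$

Since $\|r_n\|\le|g_n|$ and $|g_0|\le\sqrt\kappa\,\|r_0\|$, this proves (i).

(ii) Let $X=Y=Z$ be the Hardy space of power series with real square summable coefficients, and let $L=I$. Let $A^*$ be multiplication by $\phi$. It is invertible, with $\|A^*\|\le\sqrt\kappa$ and $\|(A^*)^{-1}\|\le1$. So (4.1) holds with $\mu=1$.

Take $\tilde y=(1-q\zeta)^{-1}$ and $d_j=\zeta^j$. Then $V_j$ consists of the polynomials of degree less than $j$. Multiplication by $\phi$ and by $1/\phi$ preserves $V_j^\perp$. Hence $AV_j=V_j$, and

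$$r_j=\frac{q^j\zeta^j}{1-q\zeta},\qquad g_j=\frac{q^j\zeta^j\phi(\zeta)}{1-q\zeta}.$$

It follows from (4.5) that

$$\cos\angle(d_j,g_j)=\frac{\phi(0)}{(\int hW)^{1/2}}=\cos\theta .$$

The run is admissible, and $\|r_n\|=q^n\|r_0\|$.

(iii) Put $N=1/(1-q)$ and $f=hW/\phi(0)^2$. Then $\int\log f=0$ and $\int f=\sec^2\theta$, so that

$$\tan^2\theta=\int(f-1-\log f).$$

The integrand is nonnegative. The arc $|\arg\zeta|\le1/N$ has measure $1/(\pi N)$, and on it

$$|1-q\zeta|^2=(1-q)^2+q|1-\zeta|^2\le2/N^2 .$$

Hence $f\ge N^2/(2\kappa)$ on this arc. If $N\ge4\sqrt\kappa$, then $f\ge8$ there, and so $f-1-\log f\ge f/2$. This gives $\tan^2\theta\ge N/(4\pi\kappa)$ and proves the upper bound.

For the lower bound, test (4.2) with $\max\{1,\kappa|1-q\zeta|^2/4\}$. The numerator is at least $\kappa/4$, and the denominator is at most $\kappa/4+N$. Thus $\sec^2\theta\le1+4N/\kappa$, that is, $N\ge\frac14\kappa\tan^2\theta$.

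Finally let $q_0=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. The function $|1-q_0\zeta|^2/(1-q_0)^2$ takes values in $[1,\kappa]$ and shows that $F_\kappa(q_0)\ge1$. Hence $q>q_0$, and $N>\sqrt\kappa/2$.

□

**Remarks.**
By the equality case of Jensen's inequality, $F_\kappa(q)=1$ exactly when $q\le q_0$. Therefore

$$\lim_{\theta\to0}q(\kappa,\theta)=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},$$

which is the classical factor. At the other extreme, $F_1(q)=1-q^2$, so that $q(1,\theta)=\sin\theta$ and $C=1$. This is the sharp factor of Knyazev and Lashuk [9], whose preconditioners are compared directly with the system operator.

For general $\kappa$, the bound of [9] gives the steepest descent factor for the condition number $\kappa(1+\sin\theta)/(1-\sin\theta)$. Golub and Ye [5] and Notay [14] treat approximations of a fixed preconditioner, as we do. They give local convergence bounds and study how the behaviour of the exact method persists under small errors. Theorem 4.2 determines the worst-case factor for all $\kappa$ and $\theta$. In particular, the order $(1-q)^{-1}\asymp\sqrt\kappa$ is retained if and only if $\tan\theta=O(\kappa^{-1/4})$.

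Sharpness does not depend on infinite dimension. In (ii), restrict $A$ to the polynomials of degree less than $m$ and truncate $\tilde y$. This truncates each $r_j$ and $g_j$, and so does not increase the angles. For $n<m$, the relative error is then at least $q^n(1-q^{2(m-n)})^{1/2}$.

The quotient in (4.2) is the relative prediction error in Szegő's formula for the spectral density $hW_q$, and $p$ is the corresponding prediction error filter. Exponentially weighted quadratic inequalities are used to analyse methods with fixed coefficients in [10].

### 4.2 Result under an a priori parameter choice

Under the hypotheses of Theorem 3.4, early stopping with a constant tolerance loses the optimal order. A Tikhonov term restores it. Put

$$A_\alpha v=(Tv,\sqrt\alpha\,Lv)\in Y\times Z .$$

For arbitrary $T$, this operator satisfies (4.1) with $\mu=\alpha$ and $\kappa=1+\|A\|^2/\alpha$.

**THEOREM 4.3** *Let $\hat x\in M_\rho$ and $\alpha=(\delta/\rho)^2$. Apply the method with constant tolerance $\theta<\pi/2$ to $A_\alpha$ and the data $(\tilde y,0)$. Stop at the first $n$ for which the residual has norm at most $\sqrt2\,\tau\delta$. Then*

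$$\|\hat x-x_n\|\le(1+\sqrt2\,\tau)\,e(M_\rho,\delta)$$

*and, with $\kappa=1+\|A\|^2\rho^2/\delta^2$,*

$$n\le1+\frac{\sqrt\kappa}{(\tau-1)\cos\theta}+\frac{\kappa\tan^2\theta}{(\tau-1)^2\cos^2\theta}.$$

*Proof.*
We have $\|A_\alpha\hat x-(\tilde y,0)\|\le\sqrt2\,\delta$ and $\|A_\alpha\|^2=\alpha\kappa$. So the bound for $n$ is (2.8) for $A_\alpha$ with noise level $\sqrt2\,\delta$.

The stopping rule gives $\|Tx_n-\tilde y\|\le\sqrt2\,\tau\delta$ and $\|Lx_n\|\le\sqrt2\,\tau\rho$. The error estimate follows from (1.2).

□

## 5 Error Estimates Using Hilbert Scales

We return to the method of Section 2, stopped by (2.5). Let $X$ be infinite dimensional, and let $S\ge I$ be a self-adjoint operator in $X$ with compact inverse and eigenvalues $\mu_1\le\mu_2\le\cdots$. Put $\|x\|_s=\|S^sx\|$. Suppose that $D=D(S^b)$ and

$$c_1\|x\|_{-a}\le\|Tx\|\le c_2\|x\|_{-a},\qquad x\in X, \tag{5.1}$$

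$$c_1\|x\|_b\le\|Lx\|\le c_2\|x\|_b,\qquad x\in D, \tag{5.2}$$

for some $a,b,c_1,c_2>0$. Then $T$ is injective with nonclosed range, and $A$ is compact. Put

$$t=\frac b{a+b},\qquad \delta_k=\mu_k^{-(a+b)} .$$

By the minimax principle, $\sigma_k\asymp\delta_k$. Moreover,

$$e(M_\rho,\delta)\le c_1^{-1}\rho^{1-t}\delta^t,\qquad e(M_1,\delta_k)\ge c_2^{-1}\delta_k^{\,t}. \tag{5.3}$$

The first estimate comes from the interpolation inequality $\|x\|\le\|x\|_{-a}^t\|x\|_b^{1-t}$. For the second, take an eigenvector of $S$ for $\mu_k$ with norm $c_2^{-1}\mu_k^{-b}$.

**THEOREM 5.1** *Under (5.1) and (5.2),*

$$c_2^{-1}\big(\rho\sqrt{\Lambda^2-1}\big)^{1-t}\le\limsup_{\delta\to0}\frac{\mathcal E(\rho,\delta)}{\delta^t}\le Kc_1^{-1}(\rho\Lambda)^{1-t}.$$

*In particular, $\mathcal E(\rho,\delta)=O(\delta^{b/(a+b)})$ if and only if $\sum\theta_j^2<\infty$.*

*Proof.*
The upper bound follows from Theorem 3.1 and (5.3). For $\delta=R\delta_k$, relations (1.2) and (5.3) give $e(M_R,\delta)\ge c_2^{-1}R^{1-t}\delta^t$. Apply Theorem 3.3 and let $R$ increase to $\rho\sqrt{\Lambda^2-1}$.

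□

For a constant tolerance, convergence itself can be lost.

**THEOREM 5.2** *Assume (5.1), (5.2) and $\sigma_{k+1}/\sigma_k\to1$. If $\theta_j=\theta>0$ for all $j$, then for all $\rho>0$ and $m>0$,*

$$\delta^m\,\mathcal E(\rho,\delta)\to\infty\quad\text{as}\quad\delta\to0 .$$

*Proof.*
Choose $\beta\in(0,1)$ so close to one that

$$N=\frac{\log\sec(\theta/2)}{2\log(1/\beta)}\quad\text{satisfies}\quad N(1-t)>m+5 .$$

Below, $\delta$ is small, and $c$ denotes positive constants independent of $\delta$ and $j$.

Since $\sigma_k\to0$ and $\sigma_{k+1}/\sigma_k\to1$, there are singular values $s_0>s_1>\cdots$ with $\beta^2\le s_{i+1}^2/s_i^2\le\beta$. Put

$$n=\Big\lfloor\frac{\log(1/\delta)}{2\log(1/\beta)}\Big\rfloor .$$

Let $E$ be spanned by unit singular vectors for $s_0,\dots,s_{n-1}$. Then $\sigma=s_{n-1}\ge c\,\delta^{1/2}$. Let $\hat x$ be $\rho/\sqrt n$ times the sum of these vectors, and let $\tilde y=y$.

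We first consider the exact method, whose search spaces are

$$E_j=\operatorname{span}\{(A^*A)^i\hat x:1\le i\le j\}.$$

Its residuals have the form $r_j^0=P(AA^*)y$, where $P$ is a polynomial of degree at most $j$ with $P(0)=1$. For $j<n$, Lagrange interpolation at the points $s_i^2$ gives

$$1\le\sum_{i<n}|P(s_i^2)|\prod_{k<n,\,k\ne i}\frac{s_k^2}{|s_k^2-s_i^2|}\le\prod_{k\ge1}(1-\beta^k)^{-2}\sum_{i<n}|P(s_i^2)| .$$

Hence, by the Cauchy–Schwarz inequality,

$$\|r_j^0\|\ge c\,\sigma/n>\tau\delta,\qquad j<n. \tag{5.4}$$

The gradient $g_j^0=A^*r_j^0$ lies in $E_{j+1}$, is orthogonal to $E_j$, and satisfies $(g_j^0,\hat x)=\|r_j^0\|^2$. Thus the vectors $v_j=g_j^0/|g_j^0|$, $j<n$, form an orthonormal basis of $E$ which generates the spaces $E_j$, and

$$|g_j^0|\ge\delta^2/\rho,\qquad(v_j,\hat x)\ge\delta/\|A\| . \tag{5.5}$$

We apply Lemma 3.2 with this basis and $\psi_j=\theta/2$. By (3.1) and (5.5),

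$$|\ell|\ge c\,\delta^{-N},\qquad(\ell,\hat x)\ge\delta|\ell|/\|A\| .$$

It remains to choose $z$. Put $\varepsilon=\delta^4/|\ell|$. The ratios $\delta_{k+1}/\delta_k$ are bounded away from zero. So (5.3) provides $w\in M_1$ with $\|Tw\|\le\varepsilon$ and $\|w\|\ge c\,\varepsilon^t$. Let $z$ be the component of $w$ orthogonal to $E$. Then $|w-z|\le\varepsilon/\sigma=o(\varepsilon^t)$, by the choice of $N$. Therefore

$$|z|\le1,\qquad\|z\|\ge c\,\varepsilon^t,\qquad\|Az\|\le\varepsilon,\qquad\eta=O(\delta^{7/2}),\qquad\eta/\sigma=O(\delta^3).$$

By Lemma 3.2 (ii) and (5.5), $|g_j-g_j^0|/|g_j^0|\to0$ uniformly in $j<n$. So $\angle(g_j,v_j)\le\theta/2$, and the run is admissible by Lemma 3.2 (i). It stops at step $n$, by (5.4) and the estimate $\|r_n\|\le\eta$. Finally, Lemma 3.2 (iii) gives

$$\|x_n-\hat x\|\ge c\,\delta|\ell|\varepsilon^t-O(\delta^3)\ge c\,\delta^{5-N(1-t)}-O(\delta^3).$$

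Since $N(1-t)>m+5$, the result follows.

□

**Remark.**
The hypotheses hold for numerical differentiation. Take $X=Y=Z=L^2(0,1)$, $(Tx)(s)=\int_0^sx$, and $Lx=x'$ on $\{x\in H^1(0,1):x(1)=0\}$. Then $L^*L=(T^*T)^{-1}$, $a=b=1$ and $\sigma_k=((k-\frac12)\pi)^{-2}$. Square summable tolerances give the optimal rate $\delta^{1/2}$. With any constant tolerance, however small, the worst-case error grows faster than every power of $1/\delta$.
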